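# Counting Distributions and the Airy Kernel: An Inverse Theorem for Finite Unions of Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, among finite unions of intervals bounded below, a set is determined by the distribution of the number of points of the Airy process it contains. Equivalently, it is determined by the spectrum of the Airy kernel on it. The set is recovered from the small eigenvalues. For a bounded set of positive measure we find their asymptotics, constant included, in terms of a solution of the Toda lattice at site $n$ and time $\frac32(2n)^{1/3}$. For a half-line with finitely many gaps we construct eigenvalues close to those of a half-line without gaps. The end-point of that half-line is the average of a finite-gap potential over a length fixed by the commuting differential operator of Tracy and Widom.

## I. INTRODUCTION

This paper concerns an inverse problem for the *Airy kernel*
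$$K(x,y)=\frac{\mathrm{Ai}(x)\mathrm{Ai}'(y)-\mathrm{Ai}'(x)\mathrm{Ai}(y)}{x-y}$$
acting on a set
$$I=\bigcup_{j=1}^m(a_{2j-1},a_{2j}),\qquad -\infty<a_1<\cdots<a_{2m}\le\infty. \tag{1}$$
Denote its eigenvalues by $1>\lambda_0(I)\ge\lambda_1(I)\ge\cdots>0$, and put $D(I;\lambda)=\prod(1-\lambda\lambda_i(I))$. In the edge scaling limit of the Gaussian Unitary Ensemble, $I$ contains exactly $n$ points with probability
$$E(n;I)=\frac{(-1)^n}{n!}\,\partial_\lambda^nD(I;\lambda)\Big|_{\lambda=1}.$$
Knowing these probabilities is the same as knowing the eigenvalues. Tracy and Widom [1,2] found the equations governing their dependence on the end-points. We ask whether the end-points can be recovered from them.

**Theorem.** *Let $I$ and $J$ be of the form (1), not necessarily with the same $m$.*

*(a) If $E(n;I)=E(n;J)$ for all $n$, then $I=J$.*

*(b) If $I$ and $J$ are bounded, it is enough that $E(n+1;I)/E(n;I)\sim E(n+1;J)/E(n;J)$ as $n\to\infty$.*

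*(c) Given $m$ and $R$, there is an $N$ such that $E(0;I),\dots,E(N;I)$ distinguish all sets (1) having at most $m$ components and all finite end-points in $[-R,R]$.*

(If $a_1=-\infty$ the count is almost surely infinite, so this case must be excluded.)

The theorem rests on three asymptotic formulas as $n\to\infty$. Set
$$t_n=\tfrac32(2n)^{1/3},\qquad c_n=\tfrac18\,\pi^{-1/3}\,(16^n\,n!)^{-4/3}.$$
Let $P_n(x;t)$ be the monic orthogonal polynomials for $e^{-tx}dx$ on $I$, and let $h_n(t)$ be their squared norms. Write $\bar x(P)$ for the mean of the zeros of a polynomial $P$.

The first formula holds uniformly over all measurable $I\subset[-R,R]$ of positive measure:
$$\lambda_n(I)=c_n\,h_n(t_n)\,e^{-t_n\bar x(P_n(\cdot\,;t_n))/3}\,\bigl(1+O(n^{-1/3})\bigr). \tag{2}$$

The second is for bounded sets of the form (1):
$$\frac{E(n+1;I)}{E(n;I)}\sim\lambda_n(I)\sim c_n\,C_I^{2n}\,e^{-4t_n\bar x_I/3}\,\nu(n\omega+t_nU). \tag{3}$$
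Here $C_I$ is the logarithmic capacity of $I$ and $\bar x_I$ is the mean of its equilibrium measure. The positive continuous function $\nu$ on $(\mathbb R/\mathbb Z)^{m-1}$ and the vectors $\omega,U$ are defined in Sec. III.

The third is for sets (1) with $a_{2m}=\infty$. On $(s,\infty)$ the operator $K$ commutes [1,2] with
$$Lf=((x-s)f')'-x(x-s)f.$$
Let $\lambda_n(s)$ be the eigenvalues of $K$ there, and $\mu_0(s)<\mu_1(s)<\cdots$ those of $-L$. Let $V$ be the finite-gap Schrödinger potential with spectrum $\bar I$ whose Dirichlet eigenvalues at the origin are the left ends of the gaps. Denote its mean value by $s_I$. Then for all large $n$ the operator $K$ on $I$ has an eigenvalue
$$\Lambda_n=\lambda_n(s_n)\bigl(1+O(n^{-1/2})\bigr),\qquad s_n=\frac1{\xi_n}\int_0^{\xi_n}V(y)\,dy,\qquad \xi_n=2\sqrt{\mu_n(s_I)}. \tag{4}$$
(We do not identify the index of this eigenvalue, and shall not need it.)

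We know of no earlier treatment of the inverse problem. The asymptotic results of [1–5] concern expanding sets, whereas here $I$ is fixed. For time-frequency localization operators there are inverse theorems in which an eigenfunction is prescribed [6]. The closest precedents for (2) and (3) are Widom's asymptotics for the sine kernel on one interval [7] and the $n$th-root asymptotics of Parfënov and of Filonov and Pushnitski for Toeplitz operators in Fock space [8]. An $n$th root would reveal only the capacity of $I$. The rest of the set is recovered from the drift $t_n$ and the bounded factor $\nu$.

## II. THE CONDITIONED KERNEL

Since $K(x,y)=\int_0^\infty\mathrm{Ai}(x+u)\mathrm{Ai}(y+u)\,du$, the operator $K$ on $L^2(\mathbb R)$ is the orthogonal projection onto a space $H$ of entire functions. These satisfy $|f(z)|\le Ce^{C|z|^{3/2}}\|f\|$.

Fix $R$, and let $\mathcal P_n$ be the set of monic polynomials of degree $n$ with all zeros in $[-R,R]$. For $P\in\mathcal P_n$ let $K^P$ be the kernel of the projection onto the functions in $H$ divisible by $P$. (It describes the process conditioned to have points at the zeros of $P$.) We show in this section that, uniformly for $P\in\mathcal P_n$ and $x,y\in[-R,R]$,
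$$K^P(x,y)=c_n\,P(x)P(y)\,e^{-t_n(x+y)/2-t_n\bar x(P)/3}\,\bigl(1+O(n^{-1/3})\bigr). \tag{5}$$

Let $z_k$ be the zeros of $\mathrm{Ai}$. The functions $\mathrm{Ai}(u+z_k)/\mathrm{Ai}'(z_k)$ form an orthonormal basis of $L^2(0,\infty)$. Hence the $e_k(z)=\mathrm{Ai}(z)/(z-z_k)$ form one of $H$, and the coefficients of $f$ are $f(z_k)/\mathrm{Ai}'(z_k)$. From this expansion, if $f\in H$ and $f(w)=0$ then $f/(z-w)\in H$.

We also have a criterion: an entire function belongs to $H$ if
$$f(z)=O\bigl(|z|^{-3/4}\,|e^{-\frac23z^{3/2}}|\bigr),\qquad z\to\infty,\ |\arg z|\le\pi. \tag{6}$$
Indeed $f/\mathrm{Ai}\to0$ on the circles $|z|=\text{const}$ passing midway between the $z_k$. So $f/\mathrm{Ai}$ is the sum of its polar parts, and the residues are $O(k^{-2/3})$.

**Lemma 1.** *There is $\delta>0$ such that the following holds for large $n$. If $P,Q\in\mathcal P_n$, $h$ is entire and $Ph\in H$, then $Qh\in H$ and*
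$$|Q(z)h(z)|\le e^{-n}\|Ph\|\qquad(|z|\le\delta n^{2/3}). \tag{7}$$
*If $\bar x(P)=\bar x(Q)$, then $\|Qh\|=\|Ph\|(1+O(n^{-1/3}))$. Moreover $\det(K(x_i,y_j))>0$ for $x_1<\cdots<x_n$ and $y_1<\cdots<y_n$ in $[-R,R]$.*

*Proof.* That $Qh\in H$ follows by moving one zero at a time. By the maximum principle $|h|\le e^{Cn}n^{-2n/3}\|Ph\|$ on $|z|\le n^{2/3}$. Since $|Q|\le(2\delta n^{2/3})^n$ on the smaller disc, (7) follows for small $\delta$. When the means agree, $Q/P=1+O(n/x^2)=1+O(n^{-1/3})$ for real $|x|\ge\delta n^{2/3}$. With (7) this gives the comparison of norms.

Suppose the determinant vanished, and let $P$ and $Q$ have zeros $x_i$ and $y_j$ respectively. Some nonzero real combination of the $K(\cdot,y_j)$ would have the form $Ph$, and it would be orthogonal to $Qh$. But $Q/P\ge e^{-Cn^{1/3}}$ for real $|x|\ge\delta n^{2/3}$, so (7) gives $\int PQh^2>0$. Thus the determinant never vanishes. It is positive when $x_i=y_i$, and hence always. ∎

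The comparison of norms reduces (5) to the case $P=(x-s)^n$, which is governed by the Wronskians
$$\tau_N(s)=\det\bigl(\mathrm{Ai}^{(j+k)}(s)\bigr)_{j,k=0}^{N-1},\qquad \tau_0=1.$$
Put $\eta_N=\tau_{N+1}/\tau_N$, $b_N=-\eta_N'/\eta_N$, $u_N=-\eta_N/\eta_{N-1}$ and $u_0=0$. The $\tau_N$ are the Hankel determinants of the functional
$$\mathcal L_s[p]=\frac1{2\pi i}\int p(w)\,e^{w^3/3-sw}\,dw=p(-\partial_s)\mathrm{Ai}(s).$$
Its monic orthogonal polynomials satisfy $w\pi_N=\pi_{N+1}+b_N\pi_N-u_N\pi_{N-1}$. Differentiation in $s$ and integration by parts give the classical relations
$$b_N'=u_{N+1}-u_N,\qquad u_N+u_{N+1}=b_N^2-s,\qquad u_N(b_N+b_{N-1})=N. \tag{8}$$
Together with $u_N'=u_N(b_{N-1}-b_N)$ they imply
$$b_N''=2(b_N^3-sb_N-M),\qquad M=N+\tfrac12. \tag{9}$$
By induction on $N$, as $s\to+\infty$ we have $b_N=\sqrt s+O(1/s)$ and $\eta_N\sim N!\,(-2\sqrt s)^{-N}\mathrm{Ai}(s)$.

(These are the Airy solutions of Painlevé II. Their positivity for $s\ge0$ is treated in [9], and their large-$N$ behavior by Riemann–Hilbert methods in [10]. We give a direct proof of what we need.)

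**Lemma 2.** *For large $N$, $\tau_N$ has no zero in $[-R,\infty)$. Uniformly for $|s|\le R$ we have $b_N=N^{1/3}+O(N^{-1/3})$, $u_N=\frac12N^{2/3}+O(1)$ and*
$$|\eta_N(s)|=2^{-N-5/6}\pi^{-1/3}\,(N!)^{2/3}\,e^{-N^{1/3}s}\,\bigl(1+O(N^{-1/3})\bigr).$$

*Proof.* The span $\mathcal V_N$ of $\mathrm{Ai},\dots,\mathrm{Ai}^{(N-1)}$ is also the span of the first $N$ of the functions $\mathrm{Ai},\mathrm{Ai}',x\mathrm{Ai},x\mathrm{Ai}',\dots$, and the change of basis is unitriangular. Laplace expansion and Cauchy's determinant therefore give the known identity [11]
$$\det(K(x_i,y_j))_{i,j=1}^n\ \prod_{i,j}(x_i-y_j)=\pm\det\bigl(\mathrm{Ai}^{(k-1)}(w_l)\bigr)_{k,l=1}^{2n},$$
where $w=(x_1,\dots,x_n,y_1,\dots,y_n)$. Let all the variables tend to $s$. We find that the Gram determinant of the independent functions $k_j=\partial_y^jK(\cdot,s)/j!$, $0\le j<n$, equals
$$|\tau_{2n}(s)|\Big/\prod_{k<2n}k!. \tag{10}$$
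So $\tau_{2n}$ has no real zeros.

Suppose $\tau_{2n+1}(s)=0$ with $s\ge-R$. Then some real nonzero $f=p\,\mathrm{Ai}+q\,\mathrm{Ai}'$, with $\deg p\le n$ and $\deg q<n$, vanishes to order $2n+1$ at $s$. By (6), $\phi=f/(x-s)^{n+1}$ lies in $H$, and we may take $\|\phi\|=1$. The function $qf/((z-s)^{2n+1}\mathrm{Ai})$ is $O(|z|^{-2})$ on the circles used above. Summing its residues gives
$$\sum_k(z_k-s)\bigl(\phi(z_k)/\mathrm{Ai}'(z_k)\bigr)^2=0.$$
Terms with $z_k>s-1$ occur only if $s<0$. They are bounded in number, and exponentially small by (7). The others sum to at most $-1+o(1)$, a contradiction for large $n$.

Apply this with $R+1$ in place of $R$, and put $s_0=-R-1$. On $[s_0,\infty)$ the function $b=b_N$ is smooth, and $u_N,u_{N+1}$ keep the positive sign they have at $+\infty$. So (8) gives $b>\sqrt s$ for $s\ge0$. Let $v(s)$ be the positive root of $v^3-sv=M$. Then $v'=(2v+M/v^2)^{-1}$, and $|v''|\le\frac14v^{-3}$ for large $N$. By (9), $d=b-v$ satisfies $d''=Wd-v''$, where
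$$W=2(b^2+bv+v^2-s)\ge b^2+v^2\ge\tfrac12v^2+\tfrac14d^2.$$
(For $s\ge0$ use $bv\ge s$.) The function
$$\varepsilon(s)=v^{-5}+\frac{3k}{\sinh k(s-s_0)},\qquad k=\tfrac12v(s_0),$$
satisfies $\varepsilon''+|v''|\le(\frac12v^2+\frac14\varepsilon^2)\varepsilon$ for large $N$. Hence $\pm d-\varepsilon$ has no positive maximum. It tends to $-\infty$ at $s_0$ and to $0$ at $+\infty$, so $|d|\le\varepsilon$.

This gives the estimate for $b_N$, and (8) gives that for $u_N$. It also gives $\int_{-R}^\infty|d|\,ds=O(1/N)$. Since $\frac23v^3+M\log v$ is a primitive of $v$, comparison at $+\infty$ yields
$$|\eta_N(s)|=\frac{N!}{2^{N+1}\sqrt\pi}\,v^{-M}e^{M-\frac23v^3}\bigl(1+O(1/N)\bigr).$$
At $s=0$ Stirling's formula gives the stated value, and integrating $b_N$ gives it for $|s|\le R$. ∎

We can now prove (5). Fix $|s|\le R$ and put $X=x-s$. The function $f_N(x)=\mathcal L_x[\pi_N]$ spans the elements of $\mathcal V_{N+1}$ that vanish to order $N$ at $s$. The recurrence and integration by parts give
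$$f_N'=-f_{N+1}-b_Nf_N+u_Nf_{N-1},\qquad Xf_N=f_{N+2}+(b_N+b_{N+1})f_{N+1}.$$
It follows that $\varrho=f_{N+1}/(Xf_N)$, which is analytic at $X=0$, satisfies
$$X\varrho'+(N+1)\varrho=u_{N+1}-X+2b_NX\varrho-X(u_N-X)\varrho^2,$$
and that
$$\bigl(\log(f_N/X^N)\bigr)'=-b_N+(u_N-X)\varrho.$$
As long as $|X|\le2R$ and $|\varrho|\le N^{-1/3}$, the right side of the first equation is $u_{N+1}+O(1)$. Integrating $(X^{N+1}\varrho)'$ from $0$ then gives $\varrho=\frac12N^{-1/3}+O(1/N)$. By continuity this holds for all $|X|\le2R$. Therefore
$$\bigl(\log(f_N/X^N)\bigr)'=-\tfrac34N^{1/3}+O(N^{-1/3}).$$

Orthonormalizing $k_0,k_1,\dots$ produces a basis $\phi_n=\kappa_nX^n+\cdots$ of $H$. The function $X^{n+1}\phi_n$ lies in $\mathcal V_{2n+2}$ and vanishes to order $2n+1$, so it is a multiple of $f_{2n+1}$. By (10) and Lemma 2,
$$\kappa_n^2=\frac{|\eta_{2n}\eta_{2n+1}|}{(2n)!\,(2n+1)!}=c_ne^{-4t_ns/3}\bigl(1+O(n^{-1/3})\bigr).$$
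Thus
$$\phi_n(x)=c_n^{1/2}X^ne^{-t_nx/2-t_ns/6}\bigl(1+O(n^{-1/3})\bigr).$$
For $P=X^n$ we have $K^P(x,y)=\sum_{k\ge n}\phi_k(x)\phi_k(y)$. Successive terms have ratio $O(k^{-4/3})$, so (5) holds in this case.

For general $P$ take $s=\bar x(P)$. The kernel $K^P(x,y)/(P(x)P(y))$ reproduces the space $\{h:Ph\in H\}$ with norm $\|Ph\|$. By Lemma 1, replacing $P$ by $X^n$ leaves the space unchanged and alters the norm by a factor $1+O(n^{-1/3})$. So it alters the kernel at $(x,y)$ by $O(n^{-1/3})$ times the geometric mean of its values at $(x,x)$ and $(y,y)$. This proves (5).

## III. BOUNDED SETS AND THE TODA LATTICE

We first prove (2). Let $I\subset[-R,R]$ have positive measure, put $t=t_n$, and for $P\in\mathcal P_n$ set
$$\mathcal E(P)=c_ne^{-t\bar x(P)/3}\int_IP^2e^{-tx}\,dx.$$
Since $K-K^P$ has rank $n$, the eigenvalue $\lambda_n(I)$ is at most the trace of $K^P$ on $I$. By (5),
$$\lambda_n(I)\le\mathcal E(P_n)\bigl(1+O(n^{-1/3})\bigr).$$
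(The use of functions divisible by $P_n$ is as in [8].)

For the lower bound we use the zeros of an eigenfunction, an idea taken from the theory of totally positive kernels [12]. Let $\psi_k\in H$ be the real eigenfunctions. By Lemma 1 the $n$th exterior power of $K$ has a positive kernel on ordered $n$-tuples. By Jentzsch's theorem its top eigenfunction $\det(\psi_{k-1}(x_i))$ has one sign. The eigenvalue equation then shows that it vanishes at no ordered $n$-tuple in $[-R,R]$. So $\psi_0,\dots,\psi_{n-1}$ is a Chebyshev system on $[-R,R]$, and likewise $\psi_0,\dots,\psi_n$.

In particular $\psi_n$ has at most $n$ distinct zeros there. If it had fewer than $n$ sign changes, some nonzero combination $\varphi$ of $\psi_0,\dots,\psi_{n-1}$ would satisfy $\varphi\psi_n\ge0$ [13, Ch. I]. This would contradict orthogonality on $I$. Hence $\psi_n=Ph$ with $P\in\mathcal P_n$ and, say, $h\ge0$ on $[-R,R]$.

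Applying the projection $K^P$ to the eigenvalue equation gives
$$\lambda_n\psi_n(x)=\int_IK^P(x,y)\psi_n(y)\,dy.$$
Multiply by $P(x)e^{-tx/2}$, integrate over $I$, and use (5) and $h\ge0$. The result is $\lambda_n(I)=\mathcal E(P)(1+O(n^{-1/3}))$.

It remains to compare this $P$ with $P_n$. Put $q=h_n^{-1}\int_IP^2e^{-tx}dx\ge1$. For $|z|\ge3R$, interlacing of zeros gives $|P_{k-1}/P_k|\le1/(2R)$. Also $h_k/h_{k-1}\le R^2$. So for such $z$
$$|P(z)|^2\le q\,h_n\sum_{k\le n}|P_k(z)|^2/h_k\le\tfrac43\,q\,|P_n(z)|^2.$$
Carathéodory's inequality, applied to $\log(P/P_n)$ as a function of $1/z$, gives
$$n\,|\bar x(P)-\bar x(P_n)|\le3R\log(4q/3).$$
Therefore $\mathcal E(P)/\mathcal E(P_n)\ge q\,(4q/3)^{-Rt/n}\ge1-O(n^{-2/3})$, and (2) is proved.

Write the recurrence as $xP_n=P_{n+1}+\beta_nP_n+\alpha_nP_{n-1}$, so that $\alpha_n=h_n/h_{n-1}\le R^2$ and $|\beta_n|\le R$. The coefficients obey the Toda equations
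$$\partial_t\log h_n=-\beta_n,\qquad \partial_t\beta_n=\alpha_n-\alpha_{n+1}. \tag{11}$$
Since $n\bar x(P_n)=\sum_{k<n}\beta_k$ and $t_n-t_{n-1}=O(n^{-2/3})$, formula (2) gives
$$\lambda_n/\lambda_{n-1}\sim(16n)^{-4/3}\,\alpha_n(t_n)\longrightarrow0. \tag{12}$$

As in [1], $E(n;I)/E(0;I)$ is the $n$th elementary symmetric function of the numbers $\ell_i=\lambda_i/(1-\lambda_i)$. Its ratio to $\ell_0\cdots\ell_{n-1}$ lies between $1$ and $\sum_{k\ge0}\epsilon^k$, where $\epsilon=\sum_{i<n}\ell_i^{-1}\sum_{j\ge n}\ell_j$. By (12), $\epsilon\to0$. This proves the first relation in (3).

For the second, let $I$ be a bounded set (1), and let $\Omega$ be the complement of $\bar I$ in the sphere. Consider multivalued analytic functions on $\Omega$ with single-valued modulus. The *class* of such a function is the vector of increments of its argument around the first $m-1$ intervals, divided by $2\pi$ and taken mod $1$. We call it *regular* if it continues analytically across $\bar I$ on the Riemann surface of $\prod(z-a_j)^{1/2}$. Define
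$$\nu(\gamma)=\inf\Bigl\{\oint|F|^2dx:\ F\text{ regular of class }-\gamma,\ |F(\infty)|=1\Bigr\},$$
where $\oint$ is taken over both sides of $I$, with $dx>0$.

Subharmonicity of $\log|F|$ and Jensen's inequality give $|F(z)|^2\le C\oint|F|^2dx$ for $|z|\ge3R$. So $\nu>0$. Let $\omega_j$ be the harmonic measures of the intervals, and let a tilde denote the harmonic conjugate. Multiplication by $\exp\sum\epsilon_j(\omega_j+i\tilde\omega_j)$ produces any desired change of class, with small $\epsilon_j$ for a small change. So $\nu$ is finite and continuous.

Let $g$ be Green's function of $\Omega$ with pole at infinity. Let $v$ be the bounded harmonic function with boundary values $x$, so that $v(\infty)=\bar x_I$. Put
$$\Phi=\exp\bigl(n(g+i\tilde g)+\tfrac t2(v+i\tilde v)\bigr).$$
Its class has the form $n\omega+tU$, which defines $\omega$ and $U$.

**Lemma 3.** *If $n\to\infty$ and $t=O(n^{1/3})$, then $h_n(t)\sim C_I^{2n}e^{-t\bar x_I}\,\nu(n\omega+tU)$.*

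(For fixed $t$ this is Widom's theorem [14]. We check that his argument allows $t$ to grow.)

*Proof.* Passing to a subsequence, assume $n\omega+tU\to\gamma$. Multiplying $\Phi$ by a factor of the above kind with $\epsilon_j\to0$, we may assume its class is exactly $\gamma$. Up to factors $1+o(1)$, we have $|\Phi|^2=e^{tx}$ on $I$ and $|\Phi|\sim|z/C_I|^ne^{t\bar x_I/2}$ at infinity.

Use arrows for boundary values from above and below. On compact subsets of $I$, the derivative of $n^{-1}\arg(\Phi^\uparrow/\Phi^\downarrow)$ converges smoothly to a nonzero multiple of the equilibrium density. By the Riemann–Lebesgue lemma, every fixed $F$ of class $-\gamma$ that is square integrable on the boundary satisfies
$$\int_I\bigl|(F\Phi)^\uparrow+(F\Phi)^\downarrow\bigr|^2e^{-tx}dx\longrightarrow\oint|F|^2dx. \tag{13}$$

Let $F$ be regular with $|F(\infty)|=1$, and let $z^*$ be the point over $z$ on the second sheet. Then $S(z)=(F\Phi)(z)+(F\Phi)(z^*)$ is analytic near $\bar I$. On a fixed contour close around $\bar I$ the second term is $O(e^{-cn+C|t|})$, because $g(z^*)=-g(z)$. By Cauchy's formula the polynomial part of $F\Phi$ at infinity differs from $S$ on $I$ by $O(e^{-cn+C|t|})$. Its leading coefficient has modulus $C_I^{-n}e^{t\bar x_I/2}(1+o(1))$. So (13) gives the upper bound for $h_n(t)$.

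For the lower bound, represent evaluation at infinity on regular functions of class $-\gamma$ as $F(\infty)=\oint F\bar k\,dx$, where $\oint|k|^2dx=1/\nu(\gamma)$. Take $F=P_n/\Phi$. Schwarz's inequality, and (13) applied to $k$, give
$$C_I^{2n}e^{-t\bar x_I}\le h_n(t)\bigl(1/\nu(\gamma)+o(1)\bigr).\qquad∎$$

By the lemma, $P_n/\Phi$ divided by its value at infinity is bounded on $|z|\ge3R$, where it has no zeros. Carathéodory's inequality gives $n(\bar x(P_n)-\bar x_I)=O(1+|t|)$. So $t_n\bar x(P_n)=t_n\bar x_I+o(1)$, and (3) follows from (2).

For one interval the Legendre polynomials give $\nu=2\pi C_I$, and therefore
$$\lambda_n\bigl((a,b)\bigr)\sim\frac{\pi^{2/3}}4\Bigl(\frac{b-a}4\Bigr)^{2n+1}\frac{e^{-(a+b)(2n)^{1/3}}}{(16^n\,n!)^{4/3}}.$$

## IV. UNBOUNDED SETS AND THE COMMUTING DIFFERENTIAL OPERATOR

Now let $a_{2m}=\infty$. We prove (4) by constructing an approximate eigenfunction. Near the gaps it is built from solutions of the finite-gap Schrödinger equation, and elsewhere from an eigenfunction of $L$. (The matching is a scalar version of that used in Riemann–Hilbert analysis, for example for the sine kernel in [15].)

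*The half-line.* Let $s$ be bounded. The eigenfunctions of $K$ on $(s,\infty)$ are those of $L$ that are regular at $s$ [1,2]. Let $\psi\in H$ be the one with $L\psi=-\mu\psi$, $\mu=\mu_n(s)$, normalized by $\psi(s)=1$. With $\zeta=x-s=\mu^{1/2}X$, the function $Y=|\zeta|^{1/2}\psi$ satisfies
$$Y_{XX}=\Bigl\{\mu^{3/2}\bigl(X+s\mu^{-1/2}-X^{-1}\bigr)-\frac1{4X^2}\Bigr\}Y.$$
The coefficient of $\mu^{3/2}$ has a simple pole at $0$ and simple zeros near $\pm1$. So the uniform Bessel and Airy approximations of [16, Chs. 11, 12] apply. To state what they give, put
$$\varpi=\int_0^1\frac{dX}{\sqrt{X-X^3}}=\int_1^\infty\frac{dX}{\sqrt{X^3-X}},$$
$$T_\pm=\int_0^\infty\Bigl(\frac\mu\zeta-\zeta\mp s\Bigr)_+^{1/2}d\zeta=\frac{2\varpi}3\mu^{3/4}\mp\frac{\pi s}{2\varpi}\mu^{1/4}+O(\mu^{-1/4}).$$
Measure $\psi$ in units of $\pi^{-1/2}|\zeta(\mu-\zeta^2-s\zeta)|^{-1/4}$. Asymptotically it oscillates with amplitude $1$ between the pole and the right turning point. To the left of the pole it grows to $\frac12e^{T_-}$, and beyond the left turning point it oscillates with amplitude $e^{T_-}$. Decay at $+\infty$ requires $T_+=\pi(n+\frac12)+o(1)$, and we have
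$$\int_s^\infty\psi^2\sim\frac\varpi{2\pi}\mu^{-1/4},\qquad \int_{-\infty}^s\psi^2\sim\frac\varpi{2\pi}\mu^{-1/4}e^{2T_-}. \tag{14}$$

The corresponding eigenvalue of $K$ is $\int_s^\infty\psi^2\big/\int_{\mathbb R}\psi^2\sim e^{-2T_-}$. These numbers eventually decrease with $n$, so for large $n$ this is $\lambda_n(s)$. Its logarithmic derivative in $s$ is $-1/\int_s^\infty\psi^2$ [2,17]. Hence, uniformly for bounded $s$,
$$\log\lambda_n(s)=-(2n+1)\pi-\theta s\,n^{1/3}+o(1),\qquad \partial_s\log\lambda_n(s)\sim-\theta n^{1/3}, \tag{15}$$
where $\theta=\frac{2\pi}\varpi\bigl(\frac{3\pi}{2\varpi}\bigr)^{1/3}$. The condition on $T_+$ also gives
$$\xi_n\asymp n^{2/3},\qquad \xi_{n+1}-\xi_n\asymp n^{-1/3}. \tag{16}$$
Finally, $\partial_s\mu$ is the mean of $\zeta$ with respect to $\psi^2$ on $(s,\infty)$. It is $O(\mu^{1/2})$, because the mean of $\zeta(\zeta+s)$ is at most $\mu$.

*The potential.* We use the following standard facts [18]. There is a smooth real quasi-periodic $V$ for which $-d^2/dy^2+V$ has spectrum $\bar I$ and diagonal Green's function
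$$G(z,y)=\frac{\prod_{j=1}^{m-1}(\gamma_j(y)-z)}{2\prod_{j=1}^{2m-1}(a_j-z)^{1/2}}.$$
Here the $\gamma_j$ are smooth, $\gamma_j(y)\in[a_{2j},a_{2j+1}]$ and $\gamma_j(0)=a_{2j}$. At infinity $1/(2G)=\sqrt{-z}\,\bigl(1-V/(2z)+O(z^{-2})\bigr)$. By the Its–Matveev formula,
$$\int_0^yV=s_Iy+B_I(y) \tag{17}$$
with $B_I$ quasi-periodic.

For the rest of the section put
$$\xi=\xi_n,\qquad s=s_n,\qquad \kappa=\lambda_n(s),\qquad w=1_I-\kappa,\qquad \|f\|_*^2=\int_{\mathbb R}|w||f|^2.$$
By (17), $s=s_I+O(1/\xi)$, and so $4\mu_n(s)=\xi^2+O(1)$. By (15), $\kappa e^{C\xi}$ is exponentially small in $n$ for every fixed $C$.

*The inner functions.* The functions
$$G(z,y)^{1/2}\exp\Bigl(\mp\int_0^y\frac{dy'}{2G(z,y')}\Bigr)$$
solve $-\chi''+V\chi=z\chi$. Let $\chi_\pm(z)$ be their values at $y=\xi$. Since $\gamma_j'(0)=0$,
$$\chi_\pm=G_0^{1/2}\,\mathsf c\mp\tfrac12G_0^{-1/2}\,\mathsf s,\qquad G_0=G(z,0),$$
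where $\mathsf c$ and $\mathsf s$ are the fundamental solutions at $y=\xi$, real entire functions of $z$. The function $G_0$ has positive real part off $\bar I$, and $G_0^\uparrow=-G_0^\downarrow=i|G_0|$ on $I$. Therefore $\chi_\pm$ are analytic off $\bar I$, they are $O(|z-a_j|^{-1/4})$ at the end-points, and on $I$
$$\chi_+^\uparrow=i\chi_-^\downarrow,\qquad \chi_+^\downarrow=-i\chi_-^\uparrow.$$
So the function $f_1=\chi_-\mp i\chi_+$, defined for $\pm\operatorname{Im}z>0$, is analytic across $I$, and
$$\chi_+^\uparrow-\chi_+^\downarrow=if_1\quad\text{on }I. \tag{18}$$

Fix a large $\rho_0$, independent of $n$. For $|z|\ge\rho_0$ define $\zeta(z)$ and $A(z)$ by
$$\int_0^\xi\frac{dy}{2G(z,y)}=\xi\sqrt{-\zeta},\qquad A^2=2\sqrt{-\zeta}\,G(z,\xi).$$
Both are analytic, and real for real $z$. By the definition of $s_n$, uniformly in $n$,
$$s+\zeta(z)=z+O(1/z),\qquad A(z)=1+O(1/z). \tag{19}$$
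In this region
$$\chi_\pm=2^{-1/2}A\,(-\zeta)^{-1/4}e^{\mp\xi\sqrt{-\zeta}}. \tag{20}$$

The function $|\chi_+|^2\prod|z-a_j|^{1/2}$ has a subharmonic logarithm in the disc $|z|<\rho_0$ slit along $\bar I$. It is bounded on $I$ independently of $n$, since there $|\chi_+|^2=|G(z,\xi)|$. By (20) it is bounded on the circle, and is $O(e^{-c\xi})$ on the left half of the circle. The harmonic measure of that half, at a real point at distance $d$ from $I$, is at least $c\sqrt d$. Using (20) again for $x\le-\rho_0$, we obtain
$$|\chi_+(x)|^2\le Cd^{-1/2}e^{-c\xi\sqrt d}\qquad(x\in\mathbb R\setminus\bar I).$$
So on $\mathbb R\setminus\bar I$ the function $\chi_+$ has $L^2$ norm $O(\xi^{-1/2})$ and $L^1$ norm $O(\xi^{-3/2})$. The jump of $f_1$ there is $-2i\chi_+$. Consequently
$$f_{\rm in}(z)=f_1(z)+\frac1\pi\int_{\mathbb R\setminus I}\frac{\chi_+(x)}{x-z}\,dx$$
is entire, and
$$\|f_{\rm in}-f_1\|_{L^2(I)}=O(\xi^{-1/2}). \tag{21}$$

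*The outer functions.* The eigenvalue equation on $(s,\infty)$ says that $\psi=p\,\mathrm{Ai}+q\,\mathrm{Ai}'$, where
$$p(z)=\frac1\kappa\int_s^\infty\frac{\mathrm{Ai}'(x)\psi(x)}{z-x}\,dx,\qquad q(z)=-\frac1\kappa\int_s^\infty\frac{\mathrm{Ai}(x)\psi(x)}{z-x}\,dx.$$
For fixed $n$ these are $O(1/z)$ at infinity and their derivatives are $O(1/z^2)$, up to the cut. So $\psi$ satisfies (6). Put
$$\tilde\psi=\tfrac\kappa2\bigl(p\,\mathrm{Bi}+q\,\mathrm{Bi}'\mp i\psi\bigr)\qquad(\pm\operatorname{Im}z>0).$$
The Wronskian of $\mathrm{Ai}$ and $\mathrm{Bi}$ is $1/\pi$, and $\mathrm{Bi}\mp i\mathrm{Ai}$ is a multiple of $\mathrm{Ai}(e^{\mp2\pi i/3}z)$. Hence
$$\tilde\psi^\uparrow-\tilde\psi^\downarrow=i(1_{(s,\infty)}-\kappa)\psi,\qquad \tilde\psi(z)=O\bigl(|z|^{-3/4}|e^{\frac23z^{3/2}}|\bigr). \tag{22}$$

This has two consequences. First, $\psi\tilde\psi$ is the Cauchy integral of its jump. The jump has $L^1$ norm at most $2\int_s^\infty\psi^2$, so $\psi\tilde\psi$ is bounded independently of $n$ for $|\operatorname{Im}z|\ge1$. Second, $\psi\tilde\psi'-\psi'\tilde\psi$ has no jump and vanishes at infinity. Its only singularity is a simple pole at $s$ with residue $-1/(2\pi)$. Thus
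$$(\tilde\psi/\psi)'=-\frac1{2\pi(z-s)\psi^2}. \tag{23}$$

In the variable $r=\sqrt\zeta$, the equation for $\psi(s+\zeta)$ is
$$\psi_{rr}+r^{-1}\psi_r+\xi^2\psi=\bigl(4r^2(r^2+s)+\xi^2-4\mu\bigr)\psi.$$
The coefficient on the right is bounded for bounded complex $r$. The Volterra equation along rays therefore gives
$$|\psi(s+r^2)-J_0(\xi r)|\le C\xi^{-1}(1+\xi|r|)^{-1/2}e^{\xi|\operatorname{Im}r|}. \tag{24}$$
Choose $\rho\in[2\rho_0,3\rho_0]$ with $\xi\sqrt\rho\in\pi(\mathbb Z+\frac14)$. On $|r|=\sqrt\rho$ the point $\xi r$ stays away from the zeros of $J_0$, so that $|J_0(\xi r)|\asymp\xi^{-1/2}e^{\xi|\operatorname{Im}r|}$. We claim that on $|\zeta|=\rho$
$$\psi(s+\zeta)=J_0(\xi\sqrt\zeta)\bigl(1+O(\xi^{-1})\bigr),\qquad \tilde\psi(s+\zeta)=\pi^{-1}K_0(\xi\sqrt{-\zeta})\bigl(1+O(\xi^{-1})\bigr), \tag{25}$$
where $J_0$ and $K_0$ are the Bessel functions.

The first relation is (24), and it persists within distance $c/\xi$ of the circle. For the second, note that the Bessel pair also satisfies (23). By symmetry take $r$ in the first quadrant. Integrate both identities from $r$ vertically to height $2\sqrt\rho$, and then horizontally to $(1+2i)\sqrt\rho$. Along this path the integrands differ by $O(e^{-2\xi\operatorname{Im}r'})$ at the point $r'$. At its end both quotients are $O(\xi e^{-4\xi\sqrt\rho})$, by the bound on $\psi\tilde\psi$. So at $r$ the quotients differ by $O(\xi^{-1}e^{-2\xi\operatorname{Im}r})$. Since $|K_0/J_0|\asymp e^{-2\xi\operatorname{Im}r}$ there, (25) follows.

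Let $\Gamma$ be the curve $|\zeta(z)|=\rho$, and put
$$f_{\rm out}=\sqrt{\pi\xi}\,A\,\psi(s+\zeta(z)),\qquad \tilde f_{\rm out}=\sqrt{\pi\xi}\,A\,\tilde\psi(s+\zeta(z)).$$
Near $\Gamma$ we have $f_{\rm in}-f_1=O(\xi^{-3/2})$. Comparing (20) with (25) by means of the asymptotics of the Bessel functions, we get
$$f_{\rm out}/f_{\rm in}=1+O(\xi^{-1}),\qquad \tilde f_{\rm out}/\chi_+=1+O(\xi^{-1})\qquad\text{on }\Gamma. \tag{26}$$
The first of these holds within distance $c/\xi$ of $\Gamma$.

*The approximate eigenfunction.* Let $\tilde f$ equal $\chi_+$ inside $\Gamma$ and $\tilde f_{\rm out}$ outside. By (18) and (22) its jump across $\mathbb R$ is $iwf_0$. Here $f_0=f_{\rm out}$ outside $\Gamma$, while inside $f_0=f_1/(1-\kappa)$ on $I$ and $f_0=0$ off $I$. By (24), $\int_s^{s+\rho}\psi^2=O(1/\xi)$, so (14) gives
$$\|f_0\|_*^2\ge c\,\xi^{1/2}. \tag{27}$$

We show first that $f_0$ is close to an element of $H$. Put
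$$l(z)=\frac1{2\pi i}\oint_\Gamma\frac{\log(f_{\rm out}/f_{\rm in})(z')}{z'-z}\,dz'.$$
The contour may be moved by $c/\xi$, so $l=O(\xi^{-1}\log\xi)$ everywhere. The function $f$ equal to $f_{\rm in}e^l$ inside $\Gamma$ and $f_{\rm out}e^l$ outside is entire. By (19) it satisfies (6), so $f\in H$. The part of $\mathbb R\setminus I$ inside $\Gamma$ contributes only $O(\kappa e^{C\xi})$ to $\|f-f_0\|_*^2$. So (21) and (27) give
$$\|f-f_0\|_*=O(\xi^{-3/4})\,\|f_0\|_*. \tag{28}$$

We show next that $wf_0$ is nearly orthogonal to $H$. Let $g$ be a finite combination of the $e_k$. Then $g\tilde f=O(|z|^{-2})$, and with $\Delta=g(\chi_+-\tilde f_{\rm out})$ we have
$$g\tilde f(z)=\frac1{2\pi}\int_{\mathbb R}\frac{wf_0g}{x-z}\,dx+\frac1{2\pi i}\oint_\Gamma\frac{\Delta(z')}{z'-z}\,dz'. \tag{29}$$
The $L^1$ norm of $wf_0g$ is at most $\|f_0\|_*\|g\|_*$. Near the two points where $\Gamma$ crosses $\mathbb R$ the function $|w|^{1/2}f_0$ is bounded, so there $wf_0g$ has $L^2$ norm $O(\|g\|_*)$.

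Take boundary values in (29) from inside $\Gamma$. The $L^2$ bounds for Cauchy integrals, which are uniform in $n$ by (19), give
$$\|g\chi_+\|_{L^2(\Gamma)}\le C\|f_0\|_*\|g\|_*+C\|\Delta\|_{L^2(\Gamma)}.$$
By (26), $|\Delta|\le C\xi^{-1}|g\chi_+|$. Hence $\|\Delta\|_{L^2(\Gamma)}\le C\xi^{-1}\|f_0\|_*\|g\|_*$ for large $n$. The coefficient of $1/z$ in (29) vanishes, and so
$$\Bigl|\int wf_0g\,dx\Bigr|=\Bigl|\oint_\Gamma\Delta\,dz\Bigr|\le C\xi^{-1}\|f_0\|_*\|g\|_*.$$

Combining this with (28), and using density, we have
$$\Bigl|\int wfg\,dx\Bigr|\le C\xi^{-3/4}\|f\|_*\|g\|_*\qquad\text{for all }g\in H.$$
The eigenfunctions of $K$ on $I$ form an orthonormal basis of $H$. In this basis the form on the left is diagonal with entries $\lambda_j(I)-\kappa$. The form $\|\cdot\|_*^2$ is diagonal with entries at most $\lambda_j(I)+\kappa$. So for some $j$
$$|\lambda_j(I)-\kappa|\le C\xi^{-3/4}(\lambda_j(I)+\kappa).$$
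Since $\xi^{-3/4}\asymp n^{-1/2}$, this is (4).

## V. UNIQUENESS

*Bounded sets.* Assume the hypothesis of (b). The two leading factors in (3) give $C_I=C_J$ and then $\bar x_I=\bar x_J$. Marking the data of $J$ with primes, we are left with
$$\nu(n\omega+t_nU)-\nu'(n\omega'+t_nU')\longrightarrow0.$$

Fix $k\in\mathbb Z$, $t\in\mathbb R$ and $\epsilon>0$, and work in the product of the two tori. The integers $p$ with $p(\omega,\omega')$ within $\epsilon$ of $0$ have bounded gaps. There are arbitrarily large $T$ with $T(U,U')$ within $\epsilon$ of $0$. Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, we can find arbitrarily large $n=k+p$ with $|t_n-t-T|<\epsilon$. By continuity,
$$\nu(k\omega+tU)=\nu'(k\omega'+tU')\qquad\text{for all }k,\,t.$$

Lemma 3 now gives $\log h_n^I(t)-\log h_n^J(t)\to0$ for each fixed $t$. By (11) the second derivatives in $t$ are bounded, so the first derivatives also tend to $0$. At $t=0$ this says that
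$$\alpha_n^I-\alpha_n^J\to0,\qquad \beta_n^I-\beta_n^J\to0.$$
So the Jacobi matrices of Lebesgue measure on $I$ and on $J$ differ by a compact operator. Their essential spectra are $\bar I$ and $\bar J$, and Weyl's theorem gives $I=J$. This proves (b), and with it (a) for two bounded sets.

*Unbounded sets.* A bounded set and an unbounded one cannot have the same spectrum. For the first, $n^{-1}\log\lambda_n\to-\infty$ by (12). For the second, $\lambda_n(I)\ge\lambda_n(a_{2m-1})=e^{-2\pi n+o(n)}$.

Suppose then that $I$ and $J$ are both unbounded and have the same spectrum. By (4) and (15),
$$\log\Lambda_n^I=-(2n+1)\pi-\theta s_In^{1/3}+o(1),$$
and similarly for $J$. Each of the two sequences has $N+O(N^{1/3})$ distinct terms above $e^{-2\pi N}$. Since $I\subset(a_1,\infty)$, the whole spectrum has at most $N+O(N^{1/3})$ points there. Hence, for a set of $n$ of density one, $\Lambda_n^J=\Lambda_k^I$ for some $k$.

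Such an equality forces $k=n+O(n^{1/3})$, and then
$$\theta(s_I-s_J)\,n^{1/3}=2\pi(n-k)+o(1).$$
A nonzero multiple of $n^{1/3}$ is equidistributed mod $2\pi$. So $s_I=s_J$, the $\xi_n$ are the same for both sets, and $k=n$ for large $n$. Now (4), (17) and the second formula in (15) give
$$B_I(\xi_n)-B_J(\xi_n)=O(n^{-1/6})$$
for a set of $n$ of density one.

If the almost periodic function $B_I-B_J$ were not identically zero, it would be bounded away from zero on a relatively dense family of intervals of fixed length. By (16) these intervals contain a positive proportion of the $\xi_n$. So $B_I=B_J$. The two potentials are therefore equal, and so are their spectra $\bar I$ and $\bar J$. This completes the proof of (a).

*Finitely many probabilities.* By the Fredholm series, each $E(n;I)$ is an entire function of the finite end-points. Sets with fewer than $m$ components arise when end-points coincide. Fix whether each of $I$ and $J$ is bounded. The equations $E(n;I)=E(n;J)$ for $n\le N$ then define a decreasing sequence of complex analytic sets in the space of pairs of end-point vectors. Such a sequence is eventually constant on every compact set. So (c) follows from (a). (The argument gives no bound for $N$.)
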